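# Memory Lower Bounds for Noise Tolerant Online Learning of Reject Option Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah and Manwani bound the mistakes of their online active learner by a complexity term plus a multiple of the double ramp loss of a fixed classifier. Although this loss is bounded, the multiple grows linearly with the norm $W$ of the classifier. In this paper, we show that the best possible multiple is determined by memory. Consider deterministic learners that keep $mn$ bits in a dimension $n$ that is polynomially large in $W$. We prove that the optimal number of mistakes per noisy example is $\min\{W,W^2/m\}$, up to logarithmic factors. When $m\le W^{1-\epsilon}$, the lower bound is $\Omega(W)$ with no logarithmic loss. The lower bound allows any loss function, any query rule, unlimited computation and polynomially many rejections per noisy example. We also propose an algorithm that attains the trade-off.

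## 1 Introduction

A binary classifier has to commit to a label even when the evidence is weak. A reject option classifier may decline to answer and pay a cost $d\in(0,0.5)$ instead. This looks especially useful when some examples are corrupted. A system that screens loan applications, for instance, could hold back more decisions after seeing suspicious records. One would hope that each false record then causes only a few wrong decisions.

Let $(\mathbf x_t,y_t)$, $t\in[T]$, be examples with $\mathbf x_t\in\mathbb R^n$, $\|\mathbf x_t\|\le1$ and $y_t\in\{-1,1\}$. A linear reject option classifier $(\mathbf w,\rho)$ rejects when $|\mathbf w\cdot\mathbf x|\le\rho$, and otherwise predicts the sign of $\mathbf w\cdot\mathbf x$. Its double ramp loss (Manwani et al. 2015) at $z=y\,\mathbf w\cdot\mathbf x$ is
$$L_{dr}(z,\rho)=d\min\{2,[1-z+\rho]_+\}+(1-d)\min\{2,[1-z-\rho]_+\}.$$
Shah and Manwani (2020) derive a deterministic active learner, DRAL, from this loss. For fixed $d$, fixed step size and $\rho=1$, their Theorem 3 bounds its queried mistakes and rejections by
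$$O(W^2)+O(W)\sum_t L_{dr}(y_t\mathbf w\cdot\mathbf x_t,\rho),\qquad \|\mathbf w\|\le W. \tag{1}$$
An outlier has loss at most 2, yet (1) charges order $W$ mistakes for it. The Perceptron pays the same price with the unbounded hinge loss. We ask whether a better loss, query rule or rejection rule can lower this price.

We count mistakes on all trials, since a learner that never queries has no queried mistakes. We measure noise by
$$K(\mathbf w)=\#\{t:y_t\mathbf w\cdot\mathbf x_t<1\},\qquad K=\min_{\|\mathbf w\|\le W}K(\mathbf w).$$
For fixed $d$, this is equivalent to the double ramp loss, up to constants in the loss and in the norm. Indeed, for every $\rho\ge0$,
$$\sum_tL_{dr}(2y_t\mathbf w\cdot\mathbf x_t,1)\le2K(\mathbf w),\qquad K(2\mathbf w)\le\frac2d\sum_tL_{dr}(y_t\mathbf w\cdot\mathbf x_t,\rho). \tag{2}$$

Earlier lower bounds of order $W$ rely on convexity. Long and Servedio (2011) and Ben-David et al. (2012) show that minimizing a convex surrogate over linear functions loses a factor $\Omega(W)$. Daniely, Linial and Shalev-Shwartz (2014) extend this, up to logarithms, to efficient kernel methods with convex surrogates. Birnbaum and Shalev-Shwartz (2012) attain $O(W/\sqrt{\log W})$ with such a method. These lower bounds do not cover ramp losses or rejection.

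Memory has been studied in related problems. Dagan, Kur and Shamir (2019) show that outputting a separator of a separable stream can take $\Omega(n^2)$ bits. Their bound does not concern online mistakes. The closest result to ours is due to Woodruff, Zhang and Zhou (2023). They show that a deterministic learner needs about $N/\alpha$ bits to stay within a factor $\alpha$ of the best of $N$ experts. Encoding $W^2$ experts as coordinates gives about $W^2/\alpha$ bits for our problem. This does not grow with $n$, so in high dimension it does not exclude even a single weight vector. We obtain about $nW^2/\alpha$ bits once $\alpha$ is slightly below $W$, and we show that this is tight.

### 1.1 Our Contributions

- We prove that a deterministic learner with $mn$ bits makes $\tilde\Omega(\min\{W,W^2/m\})$ mistakes per noisy example, even if it rejects polynomially many times per noisy example.
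- We show that the factor $W$ in (1) is optimal up to a constant for learners with $nW^{1-\epsilon}$ bits. At logarithmic precision, this covers all deterministic variants of DRAL that keep one weight vector. It also covers ensembles, sketches and kernel learners within this budget.
- We propose an algorithm that stores $b$ examples and makes $O(W^2\log W/b)$ mistakes per noisy example. Together with the Perceptron, it matches the lower bound up to logarithmic factors.

## 2 Online Active Learning with Bounded Memory

### 2.1 Learning Model

**Definition 1.** A learner with $S$ bits has at most $2^S$ states and a fixed initial state. At trial $t$, it reads $\mathbf x_t$ and outputs $+1$, $-1$ or *reject*. It may then query $y_t$, and it moves to a new state. Each decision is a Borel function of $t$, the current state and what the learner has read in this trial.

Computation within a trial is free, and there is no limit on queries. We write $M$ for the number of misclassified examples and $N_{\rm rej}$ for the number of rejected examples.

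### 2.2 Mistake Lower Bound

We first describe the idea. We hide a unit direction in the examples. Most negative examples have a component of about $-1/W$ along it. A random fraction $p$ of them are outliers, with a component of about $1/(pW)$, so that the mean is zero. These components are bounded if $p\gtrsim1/W$. Their projection on any fixed $m$-dimensional subspace of $\mathbb R^T$ is short if $p\gtrsim m/W^2$. This suggests that $m$ stored linear combinations of the examples cannot reveal the direction.

A general learner can store much more complicated information. Our first lemma shows that, for the purpose of hiding a direction, an arbitrary constraint on the examples acts like a few linear constraints. For an integer $T\ge2$ and for $W\ge4$, set
$$\delta=\frac1{2W},\qquad k=\lceil24TW^2\rceil,\qquad J=(4k+1)^{Tk}.$$
For $v\subseteq[T]$, we regard $\mathbb R^v$ as a coordinate subspace of $\mathbb R^T$. A *grid vector* in $\mathbb R^v$ has integer entries in $[-2k,2k]$. A *grid subspace* is a span of grid vectors. There are at most $J$ ordered $k$-tuples of grid vectors, and hence at most $J$ grid subspaces. Measures of subsets of a cube refer to the uniform probability measure.

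**Lemma 2.** *Let $\nu\ge100TW^2\ln J$ be an integer. Suppose that the closure of $F\subseteq[-1,1]^{v\times\nu}$ has measure at least $e^{-\Delta}$. Then there is a grid subspace $V\subseteq\mathbb R^v$ with $\dim V\le2\Delta/\nu$ and the following property. For every $\mathbf a\in\mathbb R^v$ with $\mathbf a\perp V$ and $\|\mathbf a\|\le1/15$, a uniform $\mathbf s\in\{-1,1\}^\nu$ satisfies*
$$\Pr\big[\exists X\in F:\ \|X\mathbf s/\nu-\mathbf a\|_\infty\le4\delta\big]\ge1-\frac1{4T}.$$

The proof is given in Appendix A. Lemma 2 gives no control along $V$, which plays the role of the information in memory. We supply the missing components at longer time scales. Let $T=q^{H-1}$, with integers $q,H\ge2$. Consider the tree whose root $[T]$ is at level 1, and in which each interval is split into $q$ equal subintervals. Its leaves are the single trials, at level $H$. It has at most $2T$ nodes.

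**Lemma 3.** *Let $r\ge1$. For each node $v$, let $V_v\subseteq\mathbb R^v$ be a subspace of dimension at most $r$, with $V_{[T]}=\{0\}$. Then there are linear maps $\Lambda_v:\mathbb R^T\to\mathbb R^v$ that sum to the identity. Each $\Lambda_v$ has operator norm at most 1, rank at most $qr$, and range orthogonal to $V_v$.*

The proof is given in Appendix B. We can now state the lower bound.

**Theorem 4.** *Let $q,H\ge2$ be integers, $T=q^{H-1}$, $W\ge4$, $m\ge1$ and $n\ge10^4(TW)^5$. For every learner with $mn$ bits, there is a sequence of $T$ examples in the unit ball of $\mathbb R^n$ with the following properties.*

1. *Every example is misclassified or rejected, so $M+N_{\rm rej}=T$.*
2. *We have $M\ge\max\{1,\alpha_0\}K$, where*
$$\alpha_0=10^{-7}\min\Big\{\frac W{H^2},\ \frac{W^2}{H^5q^3m}\Big\}.$$

The proof is given in Appendix C. Note that $K$ is bounded in terms of the mistakes alone. Thus, a learner that avoids mistakes by rejecting has to keep rejecting on a sequence with very little noise.

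## 3 Proposed Approach: Online Learning Using Trimmed Hinge Loss

We now show how additional memory reduces the effect of noise. Our algorithm keeps an anchor $\bar{\mathbf w}$ and a buffer of misclassified examples. When the buffer is full, it moves the anchor by a step that is stable under the removal of a few examples.

Let $W\ge4$, $L=2W$ and $\lambda=20\ln(20(1+L))$. Fix an integer $b$ with $1\le b\le W^2$. We round examples to a $1/L$-net of the unit ball. We round anchors to a $1/(800L)$-net of the ball of radius $L$, which we take to contain $\mathbf 0$. Both nets can be chosen inside their balls, with $W^{O(n)}$ points.

An anchor and a buffer $\mathbf z_1,\dots,\mathbf z_i$ define a weighted *committee*. Start with the single member $\bar{\mathbf w}$, of weight 1. For $j=1,\dots,i$, replace each member $\mathbf w$ having $\mathbf w\cdot\mathbf z_j\le0$ by the two members $\mathbf w$ and $\mathbf w+\mathbf z_j$. Each receives a quarter of the old weight. Weighted voting over such copies of a learner is standard (Littlestone and Warmuth 1994; Auer and Long 1999; Ben-David, Pál and Shalev-Shwartz 2009). The committee is recomputed in each trial and is not stored.

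For a full buffer and $I\subseteq[b]$, define
$$\Phi_I(\mathbf w)=\tfrac12\|\mathbf w-\bar{\mathbf w}\|^2+\sum_{j\in I}[1-\mathbf w\cdot\mathbf z_j]_+ .$$
Let $\mathbf w_I$ be its minimizer and $\Phi(I)$ its minimum. Algorithm 1 describes the method, which we call THOL.

**Algorithm 1: Trimmed Hinge Loss Online Learning (THOL)**

Initialize $\bar{\mathbf w}=\mathbf 0$ and an empty buffer. At each trial, do the following.

1. Round $\mathbf x_t$ to $\tilde{\mathbf x}_t$. Predict $+1$ if the members with $\mathbf w\cdot\tilde{\mathbf x}_t>0$ hold at least half of the total weight. Otherwise predict $-1$.
2. Query $y_t$. On a mistake, append $y_t\tilde{\mathbf x}_t$ to the buffer.
3. If the buffer has $b$ entries, choose $I$ with $|I|\ge0.9b$ that minimizes
$$\ln\Phi(I)+\lambda(1-|I|/b).$$
Project $\mathbf w_I$ on the ball of radius $L$ and round it to obtain the new anchor. Empty the buffer.

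Step 3 resembles ramp loss minimization, which also pays a fixed price to discard an example. Here, the logarithm makes the price proportional to the objective.

### 3.1 Mistake Bounds for THOL

We begin with the progress made by one anchor update.

**Lemma 5.** *Let $\|\mathbf w^*\|\le L$, and suppose that $\kappa$ entries of a full buffer have $\mathbf w^*\cdot\mathbf z_j<1$. Then the new anchor $\bar{\mathbf w}'$ satisfies*
$$\tfrac12\|\mathbf w^*-\bar{\mathbf w}\|^2-\tfrac12\|\mathbf w^*-\bar{\mathbf w}'\|^2\ge\frac b{100}-\frac{9L^2\lambda\kappa}b.$$

The proof is given in Appendix D.

**Theorem 6.** *The following bounds hold on every sequence in the unit ball, with no rejections.*

1. *THOL uses $O(bn\log W)$ bits and has $M\le201W^2+3600\lambda W^2K/b$.*
2. *A rounded Perceptron uses $O(n\log W)$ bits and has $M\le5W^2+5WK$.*

The proof is given in Appendix E. The second part is the classical Perceptron analysis, which we include to account for rounding.

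### 3.2 Optimal Noise Factor

Fix a constant $A\ge3$ and let $B=W^A$. We say that a learner has *noise factor* $\alpha$ if, on every sequence in the unit ball,
$$M\le\alpha K+B\qquad\text{and}\qquad N_{\rm rej}\le B(K+1).$$
Let $\alpha^*(m)$ be the infimum of the noise factors of learners with $mn$ bits.

**Corollary 7.** *There is an absolute constant $C$ such that the following holds. Fix $A\ge3$ and $\epsilon\in(0,1)$. Let $W$ be sufficiently large and $n\ge W^{10A+11}$.*

1. *If $C\ln W\le m\le W^2$, then, for some $c_A>0$,*
$$c_A\min\Big\{\frac W{\ln^2W},\frac{W^2}{m\ln^5W}\Big\}\le\alpha^*(m)\le C\min\Big\{W,\frac{W^2\ln^2W}m\Big\}.$$
2. *If $C\ln W\le m\le W^{1-\epsilon}$, then $c_{A,\epsilon}W\le\alpha^*(m)\le5W$ for some $c_{A,\epsilon}>0$.*

The proof is given in Appendix F. Ignoring logarithms, storing $W$ vectors gives no more noise tolerance than storing one. Beyond that point, the noise factor is inversely proportional to the memory. By (2), for fixed $d$, the same conclusions hold for the coefficient of the double ramp loss in bounds of the form (1) that count all trials.

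## 4 Conclusion

We have determined, up to logarithmic factors, how the noise tolerance of deterministic online learners depends on memory in high dimension. With the memory of DRAL, no choice of loss, queries or polynomially many rejections improves the factor $W$ by more than a constant. Our lower bound does not cover randomized learners, such as the double sigmoid learner of Shah and Manwani. Also, THOL queries every label and takes time exponential in $b$. We leave open whether the same trade-off can be attained efficiently.

## References

- Auer, P., and Long, P. M. 1999. Structural results about on-line learning models with and without queries. *Machine Learning* 36.
- Ball, K. 1989. Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376.
- Ben-David, S.; Loker, D.; Srebro, N.; and Sridharan, K. 2012. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*.
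- Ben-David, S.; Pál, D.; and Shalev-Shwartz, S. 2009. Agnostic online learning. *COLT*.
- Birnbaum, A., and Shalev-Shwartz, S. 2012. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. *NIPS*.
- Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6.
- Dagan, Y.; Kur, G.; and Shamir, O. 2019. Space lower bounds for linear prediction in the streaming model. *COLT*.
- Daniely, A.; Linial, N.; and Shalev-Shwartz, S. 2014. The complexity of learning halfspaces using generalized linear methods. *COLT*.
- Littlestone, N., and Warmuth, M. K. 1994. The weighted majority algorithm. *Information and Computation* 108.
- Long, P. M., and Servedio, R. A. 2011. Learning large-margin halfspaces with more malicious noise. *NIPS*.
- Manwani, N.; Desai, K.; Sasidharan, S.; and Sundararajan, R. 2015. Double ramp loss based reject option classifier. *PAKDD*.
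- Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.
- Shah, K., and Manwani, N. 2020. Online active learning of reject option classifiers. *AAAI*. arXiv:1906.06166.
- Talagrand, M. 1995. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81.
- Woodruff, D. P.; Zhang, F.; and Zhou, S. 2023. Streaming algorithms for learning with experts: deterministic versus robust. arXiv:2303.01709.

## Appendix A: Proof of Lemma 2

We use two known facts.

- **(F1)** Every affine section of codimension $r$ of a cube of side 1 has volume at most $2^{r/2}$ (Ball 1989). Hence the orthogonal projection of a uniform point of $[-1,1]^v$ on an $r$-dimensional subspace has density at most $2^{-r/2}\le1$.
- **(F2)** For nonempty $G\subseteq\{-1,1\}^\nu$, a uniform point is at Hamming distance at least $x$ from $G$ with probability at most $e^{-x^2/\nu}/\Pr[G]$ (Talagrand 1995, Proposition 2.1.1).

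Draw $X$ uniformly from the closure $\bar F$, and let $\xi_1,\dots,\xi_\nu$ be its columns. Let $\mu_j$ be the conditional law of $\xi_j$ given the earlier columns. It has a density almost surely. With $U$ the uniform law on $[-1,1]^v$, put
$$D=\frac1\nu\sum_j\mathrm{KL}(\mu_j\|U).$$
The chain rule gives $\mathbb ED\le\Delta/\nu$. Thus $D\le2\Delta/\nu$ with probability at least $1/2$.

For a grid vector $\theta\ne0$, let $c_j(\theta)$ be the smallest median of $\theta\cdot\xi$ under $\mu_j$. Put $\phi_j^\theta(\xi)=\operatorname{sign}(\theta\cdot\xi-c_j(\theta))$, and put $\phi_j^0=0$ and $c_j(0)=0$. Each $\phi_j^\theta$ has mean zero under $\mu_j$. Define
$$g_j(\theta)=\mathbb E_{\mu_j}[\phi_j^\theta(\xi)\xi]\in[-1,1]^v,\qquad h_j(\theta)=\theta\cdot g_j(\theta)=\mathbb E_{\mu_j}|\theta\cdot\xi-c_j(\theta)|.$$
Let $g$ and $h$ be their averages over $j$. Both depend on $X$.

**Step 1: Choosing the subspace.** Using a fixed order to break ties, choose grid vectors $\theta_1,\theta_2,\dots$ for as long as possible subject to
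$$l_i:=\operatorname{dist}\big(\theta_i,\operatorname{span}(\theta_1,\dots,\theta_{i-1})\big)>15h(\theta_i).$$
They are linearly independent, so the process stops after some number $r_0$ of steps. Their span $V(X)$ satisfies
$$\operatorname{dist}(\theta,V(X))\le15h(\theta)\quad\text{for every grid vector }\theta. \tag{3}$$

We claim that $r_0\le D$. Assume $r_0\ge1$. By (F1), the vector $(\theta_i\cdot\xi)_{i\le r_0}$ has density at most $1/\prod_il_i$ under $U$. Under $\mu_j$, its differential entropy is at most $\sum_i\ln(2eh_j(\theta_i))$. This follows from subadditivity, because the Laplace law maximizes entropy for a given mean absolute deviation. The data processing inequality now gives
$$\mathrm{KL}(\mu_j\|U)\ge\sum_i\ln\frac{l_i}{2eh_j(\theta_i)}.$$
Averaging over $j$ and using concavity of the logarithm, we get
$$D\ge\sum_i\ln\frac{l_i}{2eh(\theta_i)}\ge r_0\ln\frac{15}{2e}\ge r_0.$$
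Therefore, some fixed grid subspace $V$ of dimension at most $2\Delta/\nu$ has $\Pr[V(X)=V]\ge1/(2J)$. We show that this $V$ has the required property.

**Step 2: Approximating the target.** Fix $\mathbf a\perp V$ with $\|\mathbf a\|\le1/15$. When $V(X)=V$, inequality (3) gives $\theta\cdot(\mathbf a-g(\theta))\le0$ for every grid vector $\theta$. We use the approachability iteration of Blackwell (1956). Start from $\psi_0=0$. For $0\le i<k$, let $\vartheta_i$ be a nearest integer vector to $\psi_i$, and set
$$\psi_{i+1}=\psi_i+\mathbf a-g(\vartheta_i).$$
Each increment has entries in $[-2,2]$, so every $\vartheta_i$ is a grid vector. Since $\|\psi_i-\vartheta_i\|_\infty\le1/2$, we have $\psi_i\cdot(\mathbf a-g(\vartheta_i))\le T$. Thus $\|\psi_{i+1}\|^2\le\|\psi_i\|^2+6T$, and
$$\Big\|\mathbf a-\frac1k\sum_{i<k}g(\vartheta_i)\Big\|\le\sqrt{6T/k}\le\delta. \tag{4}$$
There are at most $J$ possible tuples $(\vartheta_i)$. Fix one for which (4) holds with probability at least $1/(2J^2)$.

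**Step 3: Coupling with uniform signs.** Given $X$, draw independent signs $s_j$ with
$$\mathbb E[s_j\mid X]=\frac1k\sum_{i<k}\phi_j^{\vartheta_i}(\xi_j).$$
The right side depends only on $\xi_1,\dots,\xi_j$. Hence, given all earlier columns and signs, $\xi_j$ still has law $\mu_j$. Under this conditioning, $s_j$ has mean zero and $s_j\xi_j$ has mean $\frac1k\sum_ig_j(\vartheta_i)$. In particular, $\mathbf s$ is uniform.

We have $\delta^2\nu\ge50\ln J$ and $J\ge16T$. The Azuma–Hoeffding inequality, applied to each row, gives
$$\Pr\Big[\Big\|\frac{X\mathbf s}\nu-\frac1k\sum_ig(\vartheta_i)\Big\|_\infty>\delta\Big]\le2Te^{-\delta^2\nu/2}\le\frac1{4J^2}.$$
Together with (4), this shows that the set
$$G=\{\mathbf s:\exists X\in\bar F,\ \|X\mathbf s/\nu-\mathbf a\|_\infty\le2\delta\}$$
has probability at least $1/(4J^2)$.

**Step 4: Passing to most signs.** By (F2), a uniform $\mathbf s$ is within Hamming distance $\delta\nu/2$ of $G$, except with probability at most $4J^2e^{-\delta^2\nu/4}\le1/(4T)$. Changing that many signs moves each entry of $X\mathbf s/\nu$ by at most $\delta$. Replacing $X\in\bar F$ by a sufficiently close element of $F$ costs at most another $\delta$. ∎

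## Appendix B: Proof of Lemma 3

Working down the tree, we define maps $A_v:\mathbb R^T\to\mathbb R^v$ of norm at most 1, with range orthogonal to $V_v$. At the root, $A_v$ is the identity. At a leaf, set $\Lambda_v=A_v$, which has rank at most 1.

At an internal node $v$, let $E$ be the sum of $V_v$ and the subspaces $V_u$ of its children. Let $P$ be the orthogonal projection on $E$, and set $\Lambda_v=PA_v$. Since $V_v\subseteq E$, the range of $\Lambda_v$ lies in $E\cap V_v^\perp$. This space has dimension at most $qr$.

For each child $u$, let $A_u$ consist of the coordinates in $u$ of $A_v-PA_v$. It has norm at most 1, and its range is orthogonal to $V_u$ because $V_u\subseteq E$. Finally, $A_v=\Lambda_v+\sum_uA_u$, so the maps $\Lambda_v$ sum to the identity. ∎

## Appendix C: Proof of Theorem 4

Put $S=mn$, $\nu=\lfloor(n-1)/H\rfloor$ and $r=4H^2qm$. We have $H\le T$ and $\ln J\le25T^2W^2\ln(101TW^2)\le50T^3W^3$. Therefore
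$$\nu\ge\frac n{2H}\ge5000T^4W^5\ge100TW^2\ln J,$$
so Lemma 2 applies.

A matrix $X\in[-1,1]^{T\times H\nu}$ with rows $X_t$ defines the examples
$$\mathbf x_t=\frac1{\sqrt2}\Big(1,\ \frac{X_t}{\sqrt{H\nu}},\ 0,\dots,0\Big),$$
which lie in the unit ball. We label an example $-1$ if the learner outputs $+1$, and we label it $+1$ otherwise. This rule gives part 1 for every $X$.

Fix a label sequence $\mathbf y$ that arises for a set of matrices of measure at least $2^{-T}$. Let $N_-$ be its number of negative labels. For every such matrix, $M\ge N_-$. The classifier $(\sqrt2,0,\dots,0)$ shows that $K\le N_-\le M$. It remains to choose one of these matrices so that $\alpha_0K\le N_-$.

Split the columns into $H$ blocks of $\nu$ columns. A *context* at a node $v$ of level $\ell$ consists of two states $\sigma,\sigma'$ and the first $\ell-1$ blocks of the rows in $v$. A *completion* is a choice $Z$ of the remaining blocks of these rows with the following property: when the learner enters $v$ in state $\sigma$, the rule produces the labels $\mathbf y|_v$, and the learner leaves $v$ in state $\sigma'$. We call the context *large* if its completions have measure at least $2^{-T-(\ell-1)qS}$.

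The state after trial $T$ affects no output in these trials, so we may assume that it is constant. Then the root has a large context, whose completions are the matrices that produce $\mathbf y$.

**Lemma 8.** *For every large context at a node $v$ of level $\ell$, there are grid subspaces $V_u\subseteq\mathbb R^u$, one for each node $u\subseteq v$, with the following properties.*

1. *Each $V_u$ has dimension at most $r$. If $v$ is the root, then $V_v=\{0\}$.*
2. *Fix vectors $\mathbf a^u\in\mathbb R^u$ with $\mathbf a^u\perp V_u$ and $\|\mathbf a^u\|\le1/15$. Draw $\mathbf s\in\{-1,1\}^{(H-\ell+1)\nu}$ uniformly. Except with probability at most $\#\{\text{nodes }u\subseteq v\}/(4T)$, some completion $Z$ satisfies*
$$\Big\|Z\mathbf s/\nu-\sum_{u\subseteq v}\mathbf a^u\Big\|_\infty\le4\delta(H-\ell+1).$$

*Proof.* We use induction from the leaves. Let $\pi$ be the measure of the set of completions. We first choose a set $F$ of values for block $\ell$. At a leaf, $F$ is the set of completions itself.

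Now let $v$ be internal. By Fubini's theorem, the values $Y$ of block $\ell$ whose fibre of completions has measure at least $\pi/2$ form a set of measure at least $\pi/2$. Fix such a $Y$. Each choice of the $q-1$ states between the children of $v$ determines a context at every child. The fibre is the union, over these choices, of the products of the children's completion sets. One product has measure at least
$$2^{-(q-1)S}\pi/2\ge2^{-qS}\pi.$$
Each of its factors has at least this measure, so all its child contexts are large. Assign to $Y$ these contexts and the subspaces given for them by induction.

At most $J^{2T}$ families of subspaces can be assigned. Group the values $Y$ by their family. The closure of one group has measure at least $\pi/(2J^{2T})$. Take this group as $F$, and use its family for the nodes below $v$.

In both cases, apply Lemma 2 to $F$ with $\Delta=T+1+2T\ln J+(\ell-1)qS$. It gives a grid subspace $V_v$ with
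$$\dim V_v\le\frac{2\Delta}\nu<1+\frac{2(\ell-1)qS}\nu\le1+4(\ell-1)Hqm.$$
The right side is at most $r$, and it equals 1 at the root. This proves the first property.

For the second, let $\mathbf s'$ be the first $\nu$ signs of $\mathbf s$. Except with probability $1/(4T)$, we can choose $Y\in F$, depending only on $\mathbf s'$, with $\|Y\mathbf s'/\nu-\mathbf a^v\|_\infty\le4\delta$. This finishes the proof at a leaf.

At an internal node, condition on $\mathbf s'$. The child contexts assigned to $Y$ are now fixed, and the remaining signs are uniform. Their subspaces are the same for every $Y\in F$, so the induction hypothesis applies to the given vectors $\mathbf a^u$. Take a union bound over the children. Their completions agree on the states between them, so together with $Y$ they form a completion at $v$. The errors add to the stated bound. ∎

We now prove the theorem using Lemma 8. Apply it at the root, and let $\Lambda_v$ be the maps given by Lemma 3. Put
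$$\tau=\frac{8H}W,\qquad p=\max\{15H\tau,\ 10^4H^3q^3m\tau^2\}.$$
Then $\alpha_0\le1/(2p)$. If $p\ge1$, the bound $K\le M$ already suffices. So assume $p<1$.

Define a random vector $\mathbf a\in\mathbb R^T$ as follows. If $y_t=1$, put $a_t=0$. If $y_t=-1$, put $a_t=\tau(\zeta_t/p-1)$, where the $\zeta_t$ are independent Bernoulli$(p)$ variables.

We use the following inequality (Pinelis 1994, Theorem 3.4). If independent, centred random vectors $Y_t$ in a Hilbert space satisfy $\|Y_t\|\le\beta$ and $\sum_t\mathbb E\|Y_t\|^2\le\omega$, then, for $x>0$,
$$\Pr\Big[\Big\|\sum_tY_t\Big\|\ge x\Big]\le2\Big(\frac{e\omega}{x\beta}\Big)^{x/\beta}.$$
Take $Y_t=a_t\Lambda_v\mathbf e_t$, where $\mathbf e_t$ is a standard basis vector. The bounds on the norm and rank of $\Lambda_v$ give
$$\|Y_t\|\le\frac\tau p\le\frac1{15H},\qquad \sum_t\mathbb E\|Y_t\|^2\le\frac{\tau^2qr}p\le\frac4{10^4Hq}.$$
With $x=1/15$ and $\beta=1/(15H)$, we get $\Pr[\|\Lambda_v\mathbf a\|\ge1/15]\le2(4q)^{-H}$. The sum over the at most $2q^{H-1}$ nodes is at most $1/8$. By Markov's inequality, $\sum_t\zeta_t>2pN_-$ has probability at most $1/2$. Hence we can fix $\mathbf a$ such that
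$$\sum_t\zeta_t\le2pN_-\qquad\text{and}\qquad\|\Lambda_v\mathbf a\|\le\frac1{15}\ \text{ for every node }v.$$

Apply the second property in Lemma 8 with $\mathbf a^v=\Lambda_v\mathbf a$. Its failure probability is at most $1/2$. Thus there are signs $\mathbf s$ and a matrix $X$ producing $\mathbf y$ such that
$$\|X\mathbf s/\nu-\mathbf a\|_\infty\le4\delta H=\tau/4.$$
Define
$$\mathbf w=\sqrt2\Big(2,\ \frac{4\sqrt{H\nu}}{\tau\nu}\,\mathbf s,\ 0,\dots,0\Big).$$
Then $\|\mathbf w\|^2=8+32H^2/\tau^2=8+W^2/2\le W^2$. Moreover, $\mathbf w\cdot\mathbf x_t=2+4X_t\cdot\mathbf s/(\tau\nu)$ is within 1 of $2+4a_t/\tau$. It is therefore at least 1 on every positive example. It is at most $-1$ on every negative example with $\zeta_t=0$. We conclude that
$$K\le K(\mathbf w)\le2pN_-\le M/\alpha_0.\qquad∎$$

## Appendix D: Proof of Lemma 5

We first show that
$$b/20\le\Phi(I)\le b(1+L)\qquad\text{whenever }|I|\ge0.9b. \tag{5}$$
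The upper bound follows by evaluating $\Phi_I$ at $\bar{\mathbf w}$.

On each mistake, members holding at least half of the weight are split, and they lose half of their weight. So the total weight after $b$ mistakes is at most $(3/4)^b$. Follow the member that, whenever it is split by $\mathbf z_j$, adds $\mathbf z_j$ exactly when $j\in I$. Let $P\subseteq I$ index its additions. Its weight is at least $4^{-|P|-b/10}$. Since $\log_4(4/3)>1/5$, we get $|P|\ge b/10$.

For $j\in P$, let $\mathbf w^{(j)}$ be this member just before it adds $\mathbf z_j$. Then $\mathbf w^{(j)}\cdot\mathbf z_j\le0$, and
$$\begin{aligned}\Phi(I)&\ge\min_{\mathbf w}\Big\{\tfrac12\|\mathbf w-\bar{\mathbf w}\|^2+\sum_{j\in P}(1-\mathbf w\cdot\mathbf z_j)\Big\}\\&=\sum_{j\in P}(1-\bar{\mathbf w}\cdot\mathbf z_j)-\tfrac12\Big\|\sum_{j\in P}\mathbf z_j\Big\|^2\\&=\sum_{j\in P}\big(1-\mathbf w^{(j)}\cdot\mathbf z_j-\tfrac12\|\mathbf z_j\|^2\big)\ge|P|/2.\end{aligned}$$
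This proves (5).

Now let $I$ be the set chosen by THOL, and write $\Phi=\Phi(I)$ and $\beta=\lambda\kappa/b$. Comparing $I$ with $[b]$ and using (5), we get $\lambda(1-|I|/b)\le\ln(20(1+L))$. Thus $|I|\ge0.95b$.

If $\beta>1/4$, the left side in the lemma is at least $-2L^2\ge b/100-9L^2\beta$, since $b\le L^2/4$. So assume $\beta\le1/4$, which implies $\kappa\le b/20$.

Obtain $I'$ from $I$ by removing the entries with $\mathbf w^*\cdot\mathbf z_j<1$. Then $|I'|\ge0.9b$, and the choice of $I$ gives $\Phi(I')\ge e^{-\beta}\Phi\ge(1-\beta)\Phi$. The function $\Phi_{I'}$ is 1-strongly convex. Evaluating it at $\mathbf w^*$ and at $\mathbf w_I$, we get
$$\tfrac12\|\mathbf w^*-\mathbf w_{I'}\|^2\le\tfrac12\|\mathbf w^*-\bar{\mathbf w}\|^2-(1-\beta)\Phi,\qquad \tfrac12\|\mathbf w_I-\mathbf w_{I'}\|^2\le\beta\Phi.$$
In particular, $\|\mathbf w^*-\mathbf w_{I'}\|\le2L$. By the triangle inequality,
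$$\begin{aligned}\tfrac12\|\mathbf w^*-\bar{\mathbf w}\|^2-\tfrac12\|\mathbf w^*-\mathbf w_I\|^2&\ge(1-2\beta)\Phi-2L\sqrt{2\beta\Phi}\\&\ge\Phi/4-8L^2\beta\ \ge\ b/80-8L^2\beta.\end{aligned}$$
Here we used $2L\sqrt{2\beta\Phi}\le\Phi/4+8L^2\beta$ and (5). Projection does not increase the distance to $\mathbf w^*$. Rounding changes half the squared distance by at most $2L/(800L)\le b/400$. The lemma follows. ∎

## Appendix E: Proof of Theorem 6

Choose $\mathbf w$ with $\|\mathbf w\|\le W$ and $K(\mathbf w)=K$, and put $\mathbf w^*=2\mathbf w$. If $y_t\mathbf w\cdot\mathbf x_t\ge1$, then $y_t\mathbf w^*\cdot\tilde{\mathbf x}_t\ge1$. So at most $K$ rounded examples violate the margin of $\mathbf w^*$.

1. Suppose that THOL makes $E$ anchor updates. Summing Lemma 5 gives $Eb/100\le L^2/2+9L^2\lambda K/b$. The mistake bound follows from $M\le Eb+b$, $L=2W$ and $b\le W^2$. The state consists of one anchor and fewer than $b$ signed net points, which take $O(bn\log W)$ bits.

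2. Predict by the sign of $\bar{\mathbf w}\cdot\tilde{\mathbf x}_t$, breaking ties arbitrarily. On a mistake, add $\mathbf z=y_t\tilde{\mathbf x}_t$ to $\bar{\mathbf w}$, and then project and round as in THOL. Since $\bar{\mathbf w}\cdot\mathbf z\le0$, half the squared distance to $\mathbf w^*$ falls by at least $\mathbf w^*\cdot\mathbf z-0.51$. Summing gives $0.49M\le L^2/2+(L+1)K$, which implies the claim. ∎

## Appendix F: Proof of Corollary 7

The upper bounds follow from Theorem 6, with $b$ a sufficiently small constant multiple of $m/\ln W$, rounded down.

For the lower bounds, suppose that $T=q^{H-1}>5B^2$ and $n\ge10^4(TW)^5$. Assume that a learner has noise factor at most $\alpha_0/2$. On the sequence of Theorem 4, we have $M\le M/2+B$, and so $K\le M\le2B$. This gives the contradiction
$$T=M+N_{\rm rej}\le2B+B(2B+1)\le5B^2.$$
Hence $\alpha^*(m)\ge\alpha_0/2$. In each part, we take the least $H$ with $q^{H-1}>5B^2$.

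1. Take $q=2$. Then $H=O_A(\ln W)$, which gives the first lower bound.
2. Take $q=\lfloor W^{\epsilon/3}\rfloor$. Then $H=O(A/\epsilon)$ and $q^3m\le W$. Thus $\alpha_0\ge10^{-7}W/H^5$.

In both cases $T\le5B^2W$. Therefore $n\ge W^{10A+11}$ satisfies the condition on the dimension for sufficiently large $W$. ∎
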